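# Sample Complexity of Fisher Consistent Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

A multicategory hinge loss can be made Fisher consistent by bounded constraints, which keep it convex, or by truncation, which does not. We show that these remedies are exponentially far apart and that no kernel closes the gap. For classes separated by a linear margin $\gamma$, the truncated hinge loss needs $O(\gamma^{-2})$ training points, with or without random label noise. The machine with bounded constraints needs $\exp\Theta(1/\gamma)$ points, even with no noise, the best bounded kernel and the best tuning. Under any positive noise rate, the same holds for every convex Fisher consistent loss that is bounded below, including that of the standard SVM. The lower bounds concern the classification error of the fitted machine, and they cover machines that interpolate the data. For two classes and a mild tail condition, we also determine which monotone losses, convex or not, have polynomial sample complexity under noise. They are exactly those whose conditional risk is smallest at infinite margin. In particular, they must be bounded.

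## 1 Background on Fisher Consistent SVMs

Let $\mathcal S$ be the unit sphere of $\ell^2$, let $k\ge2$ be the number of classes, and let $U=\{u\in\mathbb R^k:\sum_ju_j=0\}$. Given training pairs $(x_i,y_i)$, a positive semidefinite kernel $K$ on $\mathcal S$ and $C>0$, the multicategory Support Vector Machine (SVM) with loss $V$ solves

$$\min_{f=h+b}\ \frac12\|h\|^2+C\sum_{i=1}^nV(f(x_i),y_i).\tag{1}$$

Here $h=(h_1,\dots,h_k)$ takes values in $U$, $\|h\|^2=\sum_j\|h_j\|_K^2$, and $b\in U$ is an unpenalized intercept. The prediction is $\operatorname{argmax}_jf_j(x)$. The value $V=+\infty$ is allowed and imposes a constraint at the training points.

A loss is *Fisher consistent* if, for every probability vector $p$ with a unique largest entry, every minimizer of $\sum_yp_yV(u,y)$ has its unique largest entry at the same class. Liu (2007) examined the following losses, where $g_y(u)=u_y-\max_{j\ne y}u_j$.

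(a) $[1-u_y]_+$;

(b) $\sum_{j\ne y}[1+u_j]_+$ (Lee et al., 2004);

(c) $\sum_{j\ne y}[1-(u_y-u_j)]_+$ (Weston and Watkins, 1999);

(d) $[1-g_y(u)]_+$ (Crammer and Singer, 2001).

For $k\ge3$ only Loss (b) is Fisher consistent, and Liu proposed two repairs. The first uses bounded constraints and was developed further by Park and Liu (2009):

(e) $k-1-u_y$ if $\min_ju_j\ge-1$, and $+\infty$ otherwise.

The second is the truncated hinge loss $T_s(g_y(u))$, where $T_s(t)=\min\{[1-t]_+,\,1-s\}$. It is Fisher consistent for $s\in[-1/(k-1),0]$, and for every $s\le0$ when $k=2$.

Liu left open how Loss (e) compares with the standard SVM, and noted that the price of truncation is nonconvexity. Fisher consistency cannot settle either comparison, since it concerns unlimited data and unrestricted functions. We ask instead how much data a loss needs when the kernel and the tuning are chosen in its favor. For classes separated by a linear margin $\gamma$, the answer is as follows.

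| Loss | No noise | Random label noise |
|---|---|---|
| Binary hinge | $O(\gamma^{-2})$ | $\exp\Theta(1/\gamma)$ |
| Loss (e), least squares | $\exp\Theta(1/\gamma)$ | $\exp\Theta(1/\gamma)$ |
| Any convex Fisher consistent loss bounded below | depends on the loss | $\exp\Theta(1/\gamma)$ |
| Truncated hinge, $s\in[-1/(k-1),0]$ | $O(\gamma^{-2})$ | $O(\gamma^{-2})$ |

Section 2 defines the problem and reviews earlier work. Section 3 reduces an arbitrary kernel to a kernel on a circle. Section 4 proves the lower bound for convex losses, and Section 5 gives the upper bounds. Section 6 shows that truncation is necessary even among nonconvex losses. Section 7 contains some discussion.

## 2 Margin Problems with Label Noise

Throughout, a loss is lower semicontinuous, invariant under relabeling of the classes, finite near $u=0$, and bounded below. We normalize its infimum to be 0 and write $V(0)$ for the common value of $V(0,y)$.

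For $\gamma>0$ and $0\le\eta<1$, let $\mathcal P(\gamma,\eta)$ contain the distributions of $(X,Y)$ with the following two properties.

- There are vectors $w_j$ with $\sum_j\|w_j\|^2\le1$ such that, almost surely, one score $\langle w_j,X\rangle$ exceeds all the others by at least $\gamma$. Its index is $y^*(X)$.
- Independently of $X$, with probability $\eta$ the label $Y$ is drawn uniformly from the $k$ classes. Otherwise $Y=y^*(X)$.

Thus $y^*$ is the Bayes rule. Let $\operatorname{err}(f)$ be the probability that the prediction of $f$ differs from $y^*(X)$, with ties broken in any way. The excess misclassification risk is $(1-\eta)\operatorname{err}(f)$.

A *dot product kernel* is $K(x,x')=\sum_{r\ge0}a_r\langle x,x'\rangle^r$ with $a_r\ge0$ and $\sum_ra_r<\infty$. These are all the continuous rotation invariant kernels on $\mathcal S$ (Schoenberg, 1942). They include the Gaussian, Laplace and polynomial kernels.

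We say that *no kernel brings the error below $e$* at sample size $n$ if both of the following hold.

1. There is a distribution in $\mathcal P(\gamma,\eta)$, supported in $n^3+3$ dimensions, under which with probability at least $0.99$ every solution of (1), for every dot product kernel and every $C>0$, has $\operatorname{err}(f)\ge e$.
2. For every finite family of bounded kernels and every $C_{\max}<\infty$, there is a distribution in $\mathcal P(\gamma,\eta)$ under which with probability at least $0.99$ every solution of (1), for every kernel in the family and every $C\le C_{\max}$, has $\operatorname{err}(f)\ge e$.

The family and $C_{\max}$ may depend on $n$, $\gamma$ and $\eta$, and the kernels need not be continuous. In particular, cross-validation over any grid is covered. Conversely, a number of points *suffices* if some $C$ gives $\operatorname{err}(f)\le\varepsilon$ with probability at least $0.99$ throughout $\mathcal P(\gamma,\eta)$. Constants may depend on $V,k,\eta,\varepsilon$, but never on $n$ or $\gamma$.

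Several parts of the picture are known. Long and Servedio (2010) showed that random label noise defeats convex potentials over linear classifiers, and Diakonikolas et al. (2019) extended this to arbitrary convex surrogates under Massart noise. The linear loss underlying (e) is invariant to such random noise (van Rooyen et al., 2015), but its linear minimizer can misclassify separable data (Long and Servedio, 2022). These examples leave open whether a richer model repairs the loss. Mansour et al. (2023) argue that the model is to blame, and universal kernels do give consistency in the limit (see Doğan et al., 2016).

The closest result is that of Daniely et al. (2014), who bound the approximation ratio of convex losses with arbitrary kernels. Their noise is adversarial, and their learner nearly minimizes the population loss over a ball of controlled norm. This excludes machines that overfit the loss but classify well. Our noise is random or absent, our losses may be constrained or nonconvex, and we analyze the solution of (1) itself.

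## 3 Reduction of an Arbitrary Kernel to a Circle

For an angle $\theta$, put $\chi_\ell(\theta)=(1+\cos(\theta-2\pi\ell/3))/6$, $\ell=1,2,3$. Then $\sum_\ell\chi_\ell=1/2$, the functions $1,\cos\theta,\sin\theta$ are linear combinations of the $\chi_\ell$, and

$$\sum_\ell\chi_\ell(\theta)\chi_\ell(\theta')=\rho(\theta-\theta'),\qquad \rho(\theta)=\frac{2+\cos\theta}{24}\le\frac18 .$$

Given $a_r\ge0$ and $\kappa\ge\sum_ra_r$, put

$$\sigma^2=\kappa-\sum_ra_r8^{-r}\ \ge\ \frac78\sum_{r\ge1}a_r.\tag{2}$$

Call points $x_i$ with attached angles $\theta_i$ *$\delta$-regular* if, for all $i,j$,

$$\Big|K(x_i,x_j)-\sum_ra_r\rho(\theta_i-\theta_j)^r-\sigma^2\mathbf 1\{i=j\}\Big|\le\delta.$$

Such points are easy to find for dot product kernels. Let $Q_\theta$ be the law of $(\chi_1(\theta),\chi_2(\theta),\chi_3(\theta),\sqrt{7/8}\,\mathbf e)$, where $\mathbf e$ is a uniformly chosen basis vector of $\mathbb R^{n^3}$. With probability $1-O(1/n)$, any $n+k$ independent draws use distinct basis vectors. They are then $0$-regular for all dot product kernels at once, with $\kappa=\sum_ra_r$.

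The next lemma shows that every bounded kernel behaves in this way somewhere on the sphere. The use of Ramsey's theorem to make a learner homogeneous has a precedent in Alon et al. (2019).

**Lemma 1.** *For every bounded kernel $K$ there are $a_r\ge0$ and $\kappa\ge\sum_ra_r$ with the following property. For every $n$ and $\delta>0$, there are orthonormal vectors $v_1,v_2,v_3$ and finitely supported distributions $Q_\theta$ on $\mathcal S$ such that*

*(i) $|\langle v_\ell,X\rangle-\chi_\ell(\theta)|\le\delta$ almost surely under $Q_\theta$;*

*(ii) any $n+k$ points drawn independently at prescribed angles are $\delta$-regular with probability at least $1-\delta$.*

*The same $v_\ell$ and $Q_\theta$ can serve finitely many kernels, each with its own $a_r$ and $\kappa$.*

**Proof:** *Step 1: a homogeneous set.* Fix $m$. For an $m$-subset $I\subset\mathbb N$, let $x_I=m^{-1/2}\sum_{i\in I}\mathbf e_i$. Color each $2m$-subset of $\mathbb N$ by the list of values $K(x_I,x_J)$ on its $m$-subsets, rounded to accuracy $\delta'$. By Ramsey's theorem, some infinite set has all its $2m$-subsets of one color.

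Cut the first $mN$ elements of this set into $m$ consecutive blocks of size $N$. A word $i\in\{1,\dots,N\}^m$ selects one element from each block and so defines a point $x(i)$. Pad the elements selected by two words with later elements of the set to obtain a $2m$-subset. This shows that $K(x(i),x(i'))$ depends, up to $\delta'$, only on the pattern $(\operatorname{sign}(i_t-i'_t))_{t\le m}$. Let $\delta'\to0$ and $N\to\infty$ along a subsequence on which the $3^m$ values converge. The limit is a positive semidefinite kernel $\bar K$ on $\mathbb N^m$ that depends only on the pattern.

*Step 2: the form of $\bar K$.* Fix two words and a position $t$. Let $\Phi_a$ and $\Phi'_a$ be their feature vectors for $\bar K$ after letter $t$ is replaced by $a$. By symmetry of $\bar K$, the product $\langle\Phi_a,\Phi_{a'}\rangle$ is the same for all $a\ne a'$. Hence the averages of $\Phi_a$ over $1\le a\le N$ and over $N+2\le a\le2N+1$ differ by $O(N^{-1/2})$. Taking inner products with $\Phi'_{N+1}$ shows that the signs $+$ and $-$ at position $t$ give the same value of $\bar K$.

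So $\bar K$ depends only on $A=\{t:i_t=i'_t\}$, and Möbius inversion gives

$$\bar K(i,i')=\sum_{S\subseteq A}a_S.$$

To see that $a_S\ge0$, sum the feature vectors over the letters $\{1,2\}$ at the positions in $S$, with sign $(-1)^{\sum_{t\in S}i_t}$, and average over the letters $1,\dots,N$ elsewhere. As $N\to\infty$, the squared norm of this vector tends to $2^{|S|}a_S$.

Put $\kappa_m=\sum_Sa_S\le\sup K$. Fix blocks of size $m^2+3$ on which $K$ is within $1/m$ of $\bar K$.

*Step 3: random words.* Put $\iota_t=\sum_{S\ni t}a_S2^{-|S|}$, so that $\sum_t\iota_t\le\kappa_m$. Call the $\lfloor\sqrt m\rfloor$ positions with the largest $\iota_t$ inactive. Every active position has $\iota_t\le\kappa_m/\sqrt m$.

At angle $\theta$, draw the letters independently. At an active position, letter $\ell\le3$ has probability $\chi_\ell(\theta)$, and the remaining probability is spread evenly over the other $m^2$ letters. At an inactive position, the letter is uniform on those $m^2$ letters.

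Take independent words at angles $\theta,\theta'$. With probability at least $1-1/m$, they share no letter above 3 at any position. The set $A'$ of positions where they share a letter at most 3 contains each active position independently with probability $\rho=\rho(\theta-\theta')$. Therefore $Z=\sum_{S\subseteq A'}a_S$ has mean $\sum_ra^{(m)}_r\rho^r$, where $a_r^{(m)}$ sums $a_S$ over the $r$-sets of active positions.

The indicators of $S\subseteq A'$ and $S'\subseteq A'$ are independent if $S\cap S'=\emptyset$. Otherwise their covariance is at most $\rho^{|S\cup S'|}\le2^{-|S|-|S'|}$. Hence

$$\operatorname{Var}Z\le\sum_{t\text{ active}}\iota_t^2\le\kappa_m^2/\sqrt m.$$

Let $m\to\infty$ along a subsequence on which $\kappa_m\to\kappa$ and $a_r^{(m)}\to a_r$ for every $r$. Then $\sum_ra_r\le\kappa$. Since $\rho\le1/8$, the means converge to $\sum_ra_r\rho^r$ uniformly in the angles. The diagonal values converge to $\kappa$. This gives (ii) for large $m$.

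Put $v_\ell=x(\ell,\dots,\ell)$. Then $\langle v_\ell,x(i)\rangle$ is the frequency of letter $\ell$, which converges in probability to $\chi_\ell(\theta)$, uniformly in $\theta$. Define $Q_\theta$ by conditioning on (i), an event whose probability tends to one. For several kernels, color jointly and deactivate the positions selected for each kernel. □

The diagonal term $\sigma^2$ allows the machine to adjust each training point separately. By (2), this is cheaper than using high frequencies on the circle. The effect is the self-induced regularization known from kernel regression in high dimension (El Karoui, 2010; Liang and Rakhlin, 2020). From now on, $D=\lceil2\log n\rceil$ and $n\ge5$.

**Lemma 2.** *Suppose that the training points, together with some test points, are $\delta$-regular, and let $f$ solve (1).*

*(i) If $\sigma=0$, any two values of $f$ at these points differ by at most $\sqrt{8\delta CnV(0)}$.*

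*(ii) If $\sigma>0$ and $\delta\le\sigma^2n^{-4}$, there are $\tau>0$ and a $U$-valued trigonometric polynomial $F$ of degree at most $D$ with the following properties. Put $\xi_i=f(x_i)-F(\theta_i)$ and $\bar\xi^2=n^{-1}\sum_{i\le n}\|\xi_i\|^2$. For all $u,z_1,\dots,z_n\in U$,*

$$J:=\frac1n\sum_i\Big[V(F(\theta_i)+\xi_i,y_i)+\frac{\|\xi_i\|^2}{2\tau}\Big]\le\frac1n\sum_i\Big[V(z_i,y_i)+\Big(1+\frac1n\Big)\frac{\|z_i-u\|^2}{2\tau}\Big].\tag{3}$$

*Moreover, every test point $x$ with angle $\theta$ satisfies $\|f(x)-F(\theta)\|\le\bar\xi/n$.*

**Proof:** If $\sigma=0$, then $a_r=0$ for $r\ge1$ by (2), so the feature vectors are within $2\sqrt\delta$ of one another. Comparison with $f=0$ gives $\|h\|^2\le2CnV(0)$. This proves (i).

For (ii), put $k_D=\sum_{r\le D}a_r\rho^r$. By (2), the omitted terms total at most $\sigma^28^{-D}\le\sigma^2n^{-4}$. The Gram matrix of the training points is therefore $G=G_D+\sigma^2I+R$, where $G_D=[k_D(\theta_i-\theta_j)]$ is positive semidefinite and $|R_{ij}|\le\sigma^2n^{-3}$. In particular $\|R\|\le\delta_n\sigma^2$ with $\delta_n=n^{-2}$.

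By the representer theorem, $h=\sum_i\alpha_iK(x_i,\cdot)$ with $\alpha_i\in U$. Define $F(\theta)=b+\sum_i\alpha_ik_D(\theta-\theta_i)$. Then $\xi=(\sigma^2I+R)\alpha$, so

$$\|h\|^2\ge\sigma^2(1-\delta_n)\|\alpha\|^2\ge\frac{1-\delta_n}{\sigma^2(1+\delta_n)^2}\|\xi\|^2.$$

With $\tau=C\sigma^2(1+\delta_n)^2/(1-\delta_n)$, the optimal value of (1) is thus at least $CnJ$.

On the other hand, the values $z_i-u$ can be interpolated with squared norm at most $\sum_i\|z_i-u\|^2/(\sigma^2(1-\delta_n))$. Using this interpolant with intercept $u$ gives (3), since $(1+\delta_n)^2/(1-\delta_n)^2\le1+1/n$. Finally,

$$\|f(x)-F(\theta)\|\le\sigma^2n^{-3}\sum_i\|\alpha_i\|\le\frac{\bar\xi}{n^2(1-\delta_n)}\le\frac{\bar\xi}n.\qquad\square$$

**Construction of hard problems:**

Both lower bounds follow one scheme. We choose finitely many angles and give each a probability and a class. An observation is generated by drawing an angle $\theta$, drawing $X$ from $Q_\theta$, and adding noise to the class of $\theta$.

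For dot product kernels we use the explicit $Q_\theta$. For a finite family of kernels we use Lemma 1. We take $\delta\le1/n$ so small that Lemma 2(ii) applies to each kernel with $\sigma>0$, and that the bound in Lemma 2(i) is at most $1/n$ for the other kernels and all $C\le C_{\max}$.

Suppose the classes are determined, with a gap $\Delta'\gg1/n$, by bounded linear combinations of $1,\cos\theta,\sin\theta$. By Lemma 1(i), or directly in the explicit case, the resulting problem has margin $\Omega(\Delta')$.

We then draw at most $k$ independent test points at prescribed angles. We will show that, outside an event of probability $\varepsilon_n\to0$, no solution classifies all of them correctly. By Markov's inequality, with probability at least $0.99$ over the training sample, this event has conditional probability at most $100\varepsilon_n$. Since the test points are independent, every solution then has accuracy at most $(100\varepsilon_n)^{1/k}$ at one of the test angles. Consequently,

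$$\operatorname{err}(f)\ge(1-o(1))\times(\text{the smallest probability of a test angle}).\tag{4}$$

## 4 Exponential Sample Complexity of Convex Losses

Inequality (3) replaces $V$ by its Moreau envelope

$$V_\tau(u,y)=\min_{z\in U}\Big\{V(z,y)+\frac{\|z-u\|^2}{2\tau}\Big\},\qquad m_\tau=V_\tau(0,y).$$

The kernel and $C$ can make $\tau$ arbitrary, so we need estimates that are uniform in $\tau$. Call $V$ *coercive* if $V(u,y)\to\infty$ as $\|u\|\to\infty$. Loss (e) and least squares are coercive.

**Lemma 3.** *Let $V$ be convex, and suppose that $\eta>0$ or that $V$ is coercive. Let $p$ be a positive nonuniform probability vector such that $0$ does not minimize $\sum_yp_yV(\cdot,y)$. There are $c_1,C_1>0$ such that, for every $\tau>0$, one can find $E,L>0$ with $\tau E\le C_1L^2$ and the following properties.*

*(i) There are $u^\circ,z_1,\dots,z_k\in U$ with $\|z_y-u^\circ\|^2/2\tau\le C_1E$ such that the numbers $A_y=V(z_y,y)+\|z_y-u^\circ\|^2/2\tau$ satisfy $|A_y-m_\tau|\le C_1E$ and $\sum_yp_yA_y\le m_\tau-c_1E$.*

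*(ii) $V_\tau(u,y)\ge m_\tau-C_1E\|u\|/L$ for all $u$ and $y$.*

*(iii) $\sum_yq_yV_{2\tau}(u,y)\ge m_\tau+E(c_1\|u\|/L-C_1)$ for all $u$ and all probability vectors $q$ with $\min_yq_y\ge\eta/2k$.*

**Proof:** Let $d_y\in U$ be the unit vector for which $\langle d_y,u\rangle$ is a positive multiple of $u_y$. Since the coordinates of $u$ sum to zero,

$$\sum_y[-\langle d_y,u\rangle]_+\ge\|u\|/2.\tag{5}$$

By symmetry, $V(\cdot,y)$ has a subgradient $-\lambda d_y$ at $0$. Here $\lambda\ne0$, since otherwise $0$ would minimize every $V(\cdot,y)$. Reversing all the $d_y$ if necessary, which preserves (5), we may assume $\lambda>0$.

Also by symmetry, the minimum defining $m_\tau$ is attained at a point $\zeta d_y$. The number $\zeta=\zeta(\tau)$ is nonzero for the same reason as $\lambda$. We have

$$\zeta^2/2\tau\le V(0)-V(\zeta d_y,y)\le\min\{\lambda\zeta,\,V(0)\}.$$

Thus $\zeta>0$, and $\lambda_\tau:=\zeta/\tau$ is at most $2\lambda$ and tends to $0$ as $\tau\to\infty$. Adding the optimality inequalities for two values of $\tau$ shows that $\zeta$ is nondecreasing.

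Choose $u^1$ and $c_0>0$ with $\sum_yp_yV(u^1,y)=V(0)-2c_0$. Put $\tau_1=2c_0/\lambda^2$, and let $\tau_2\ge\tau_1$ be a large constant. Set

$$E=L=1\quad(\tau\le\tau_2),\qquad E=\zeta^2/\tau,\ \ L=\zeta\quad(\tau>\tau_2).$$

In the second case $E/L=\lambda_\tau$ and $\tau E=L^2$.

(i) If $\tau\le\tau_1$, then $m_\tau\ge V(0)-\tau\lambda^2/2\ge V(0)-c_0$, and we take $u^\circ=z_y=u^1$. Otherwise take $z_y=\zeta d_y$ and $u^\circ=\zeta\bar d$, where $\bar d=\sum_yp_yd_y\ne0$. Then

$$A_y-m_\tau=\frac{\zeta^2}{2\tau}\big(\|\bar d\|^2-2\langle d_y,\bar d\rangle\big),$$

whose $p$-average is $-\zeta^2\|\bar d\|^2/2\tau$. This proves (i), because on $[\tau_1,\tau_2]$ the ratio $\zeta^2/\tau$ lies between $\zeta(\tau_1)^2/\tau_2$ and $2V(0)$.

(ii) The function $V_\tau(\cdot,y)$ is convex and has gradient $-\lambda_\tau d_y$ at $0$.

(iii) Suppose first that $\eta>0$. The subgradient inequalities at $0$ and at $\zeta d_y$ give $V(z,y)\ge m_\tau-\beta\langle d_y,z\rangle$ for $\beta=\lambda$ and for $\beta=\lambda_\tau$, and hence for all $\beta$ between them. For these $\beta$,

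$$V_{2\tau}(u,y)\ge m_\tau-\beta\langle d_y,u\rangle-\tau\beta^2.$$

For $\tau\le\tau_2$, take $\beta=\lambda$ and use $V_{2\tau}\ge0$ to get $V_{2\tau}(u,y)\ge\lambda[-\langle d_y,u\rangle]_+-\tau_2\lambda^2$. The claim follows from (5) and $m_\tau\le V(0)$.

For $\tau>\tau_2$, put $M=1+8k/\eta$. We take $\tau_2$ large enough that $M\lambda_\tau\le\lambda$. Use $\beta=M\lambda_\tau$ where $\langle d_y,u\rangle<0$, and $\beta=\lambda_\tau$ elsewhere. By (5), the $q$-average is at least

$$m_\tau-\lambda_\tau\|u\|+(M-1)\lambda_\tau\frac{\eta}{4k}\|u\|-M^2E=m_\tau+E(\|u\|/L-M^2).$$

Now suppose that $V$ is coercive. There are $\beta_0,B_0>0$ such that $V(z,y)\ge\beta(\|z\|-B_0)$ for $0\le\beta\le\beta_0$. Hence $V_{2\tau}(u,y)\ge\beta(\|u\|-B_0)-\tau\beta^2$. For $\tau\le\tau_2$ take $\beta=\beta_0$. For $\tau>\tau_2$ take $\beta=\lambda_\tau$, which is at most $\beta_0$ if $\tau_2$ is large. Since $V(\cdot,y)$ vanishes at a point of norm at most $B_0$, we have $m_\tau\le B_0^2/2\tau$. As $\zeta\ge\zeta(\tau_1)$, both $m_\tau$ and $\lambda_\tau B_0$ are $O(E)$. This proves (iii). □

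The distribution in the next proof puts unbalanced mass near the decision boundary and a little mass elsewhere, which keeps $F$ flat. This design is adapted from Daniely et al. (2014).

**Theorem 1.** *Let $V$ be convex and Fisher consistent, and suppose that $\eta>0$ or that $V$ is coercive. For every $\varepsilon>0$ there are $c>0$ and $n_0$ such that no kernel brings the error below $1/k-\varepsilon$ when*

$$n_0\le n\le\exp(c/\gamma).$$

**Proof:** *The distribution.* Choose a positive probability vector $\mu$ with $\mu_1>\mu_2=\dots=\mu_k\ge1/k-\varepsilon/2$, and put $p=(1-\eta)\mu+\eta/k$. By Fisher consistency, Lemma 3 applies to $p$. We will choose a small constant $\omega$ and then a smaller constant $a\le1/2k$. Put $\Delta=a/D$.

For $j=1,\dots,k$, give the *inner* angle $\psi_j=\arcsin(j\Delta)$ probability $(1-\omega)\mu_j$. These are the test angles. The *outer* angles form the set $\Theta=\{(2l-1)\pi/4D:1\le l\le4D\}$. Give $\theta\in\Theta$ probability $\omega\Lambda(\theta)/4$, where

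$$\Lambda(\theta)=\Big(\frac{\sin(D\theta/2)}{D\sin(\theta/2)}\Big)^2.$$

The Fejér polynomial $\Lambda$ has degree $D-1$ and mean $1/D$, so $\sum_\Theta\Lambda=4$. Also $\Lambda\ge\sin^2(\pi/8)/D^2$ on $\Theta$.

Assign classes by the scores $j\sin\theta-j^2\Delta/2$. Angle $\psi_j$ gets class $j$. An outer angle has $|\sin\theta|\ge1/2D\ge k\Delta$ and gets class $1$ or $k$. In every case the winning score leads by at least $\Delta/2$. The margin is therefore at least $c/\log n\ge\gamma$ for a suitable $c$.

Each possible pair of an angle and a label has probability $\Omega(D^{-2})$. By the Chernoff bound, with probability tending to one, every such pair occurs with frequency within a factor $1\pm\omega$ of its probability. Assume this, and assume that the training and test points are regular. At each angle, every label then has relative frequency at least $\eta/2k$. The overall label frequencies $\hat p$ satisfy $\|\hat p-p\|_1\le3\omega$.

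We use one elementary fact. If, for each $j$, a vector $u\in U$ is within $r$ of a vector whose $j$th coordinate is largest, then

$$\|u\|\le2\sqrt k\,r.\tag{6}$$

Indeed, all coordinates of $u$ are within $2r$ of the largest one, and they sum to zero.

Suppose that a solution $f$ classifies all $k$ test points $x'_1,\dots,x'_k$ correctly.

*The case $\sigma=0$.* Lemma 2(i) and (6) give $f(x_i)=O(1/n)$ for all $i$, so the average loss is at least $V(0)-o(1)$. For small $\omega$, the constant $u^1$ from the proof of Lemma 3 has average loss at most $V(0)-c_0$. This contradicts optimality.

*The case $\sigma>0$.* Take $F$ and $\tau$ from Lemma 2. Insert $u^\circ$ and $z_{y_i}$ from Lemma 3(i) into (3). For small $\omega$ and large $n$,

$$J\le m_\tau-c_1E+(3\omega+1/n)C_1E\le m_\tau-c_1E/2.\tag{7}$$

The $i$th term of $J$ is at least $V_{2\tau}(F(\theta_i),y_i)+\|\xi_i\|^2/4\tau$. Applying Lemma 3(iii) at each angle and using (7), we obtain

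$$\frac{\bar\xi^2}{4\tau}+\frac{c_1E}{L}\cdot\frac1n\sum_i\|F(\theta_i)\|\le C_1E.$$

It follows that

$$\bar\xi\le2C_1L,\qquad\sum_{\theta\in\Theta}\Lambda(\theta)\|F(\theta)\|\le C_2L,\qquad C_2=\frac{8C_1}{c_1\omega}.$$

The polynomial $H=\Lambda F$ has degree less than $2D$. Its Fourier coefficients are therefore averages over the $4D$ equally spaced points of $\Theta$, and each has norm at most $C_2L/4D$. Differentiating term by term gives $\|H'\|\le DC_2L$. Since $\psi_j\le2ka/D$,

$$\|H(\psi_j)-H(0)\|\le2kaC_2L,\qquad 1/2\le\Lambda(\psi_j)\le1.$$

By Lemma 2(ii), each vector $\Lambda(\psi_j)f(x_j')$ is within $r=(2kaC_2+2C_1/n)L$ of $H(0)$. Its $j$th coordinate is largest by assumption. Now (6) gives $\|H(0)\|\le2\sqrt k\,r$, and hence $\|F(\psi_j)\|\le6\sqrt k\,r$ for every $j$.

Finally, apply Lemma 3(ii) at the inner angles and Lemma 3(iii) at the outer angles, whose total frequency is at most $2\omega$. This yields

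$$J\ge m_\tau-C_1E\big(6\sqrt k\,r/L+2\omega\big).$$

If $\omega$ and then $a$ are small enough, and $n$ is large, this contradicts (7). None of these choices depends on the kernel or on $C$. The theorem follows from (4). □

For $k=2$, Theorem 1 says that the machine is essentially no better than guessing until $n$ is exponential in $1/\gamma$. For Loss (e) this happens on perfectly separable data. For the standard SVM and kernel logistic regression it happens at any fixed positive noise rate.

**Remark:** Fisher consistency was used only to ensure that $0$ is not a minimizer at $p$. The theorem therefore also holds for Losses (a) and (c) when $\eta>0$. It holds for Loss (d), with a smaller error constant, when $\eta>0$ and $1-\eta+\eta/k>1/2$, since $\mu$ can then be chosen with $p_1>1/2$.

## 5 Upper Bounds

The upper bounds use standard tools. The kernel in Theorem 2(i) is that of Shalev-Shwartz et al. (2011), and the noise tolerance of the binary ramp loss was observed by Ghosh et al. (2015). Let $W^*$ be the infimum of the conditional risk of $V$ at a point with Bayes class $y$. By symmetry, it does not depend on $y$.

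**Lemma 4.** *Fix a bounded kernel. Suppose there is $\Gamma>0$ such that the following hold for every small $\delta>0$.*

*(i) Some Lipschitz function $V'\le V+\delta$ has conditional risk at least $W^*-\delta$ everywhere, and at least $W^*+\Gamma$ wherever the Bayes class is not the unique argmax.*

*(ii) For each distribution in $\mathcal P(\gamma,\eta)$, some $h^\circ$ of norm at most $B=B(\gamma,\delta)\ge1$ has loss $O(1)$ almost surely and risk at most $W^*+\delta$.*

*(iii) With probability tending to one, the intercept of a solution is $O(1+\|h\|)$, or can be made so without changing its $V'$-values or predictions.*

*Then $O(B^2)$ points suffice, with $\delta$ a small multiple of $\varepsilon\Gamma$.*

**Proof:** Take $C=B^2/\delta n$. Comparison with $h^\circ$ shows that, with high probability, the solution has average loss at most $W^*+2\delta$. Comparison with $0$ gives $\|h\|=O(B)$. By vector contraction for Rademacher averages (Maurer, 2016), the empirical and true $V'$-risks differ by $O(B/\sqrt n)$, uniformly over $\|h\|,\|b\|=O(B)$. This is at most $\delta$ when $n$ is a large multiple of $B^2$. Then $W^*-\delta+\Gamma\operatorname{err}(f)\le W^*+4\delta$. □

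**Theorem 2.** *(i) Under the hypotheses of Theorem 1, $\exp O(1/\gamma)$ points suffice with the kernel $1/(2-\langle x,x'\rangle)$.*

*(ii) For the truncated hinge loss with $s\in[-1/(k-1),0]$ and any $\eta<1$, $O(\gamma^{-2})$ points suffice with the linear kernel. The same holds for Losses (c) and (d) when $\eta=0$.*

**Proof:** (i) As in Lemma 3, $V(u,y)\ge\lambda[-\langle d_y,u\rangle]_+$, and $V(u,y)\ge\beta_0(\|u\|-B_0)$ in the coercive case. By (5), the conditional risk grows at least linearly, and so does the average loss as a function of $b$. This gives condition (iii) of Lemma 4. It also shows that the conditional risk attains its minimum on every closed set where it is somewhere finite. By Fisher consistency, it is therefore at least $W^*+2\Gamma$, for some $\Gamma>0$, on the closed set where the Bayes class is not the unique argmax.

Let $V'(u,y)=\inf_z\{V(z,y)+M\|z-u\|\}$. These functions increase to $V$ as $M\to\infty$, and they satisfy the same linear lower bounds for large $M$. By compactness, their minimum conditional risk on a closed set converges to that of $V$. This gives condition (i).

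Shrink the conditional minimizer for class $y$ slightly toward $0$. We obtain a point $u^y$ near which the conditional risk is continuous and less than $W^*+\delta$. By Jackson's theorem, a bounded polynomial $q$ of degree $O(1/\gamma)$ on $[-1,1]$ approximates $\mathbf 1\{t>0\}$ on $\gamma/2\le|t|\le1$ to any fixed accuracy. Put

$$h^\circ(x)=\sum_yu^y\prod_{j\ne y}q(\langle w_y-w_j,x\rangle/2).$$

Then $h^\circ(X)$ is uniformly close to $u^{y^*(X)}$. Since $q$ is bounded on $[-1,1]$, its coefficients have absolute sum $\exp O(1/\gamma)$. A product of $r$ linear forms of norm at most one has kernel norm at most $2^{(r+1)/2}$. So condition (ii) holds with $B=\exp O(1/\gamma)$.

(ii) Let $V'$ be the truncated hinge loss, and let $p$ be the label distribution at a point with Bayes class $y$. Let $i$ maximize $u_i$, and put $g=g_i(u)\ge0$. Then $g_j(u)\le-g$ for $j\ne i$, so the conditional risk is at least

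$$p_i[1-g]_++(1-p_i)\min\{1+g,1-s\}\ \ge\ \min\{1,(1-p_i)(1-s)\}.$$

The inequality holds because the left side is concave on $[0,1]$ and constant afterwards. Hence $W^*=(1-p_y)(1-s)\le\eta$, and this value is attained whenever $g_y(u)\ge1$. If $i$ can be chosen different from $y$, the risk is at least $W^*+1-\eta$.

The centered scores $\langle w_j,x\rangle/\gamma$ give condition (ii) with $B=O(1/\gamma)$. For condition (iii), sort the intercepts. Any gap between consecutive ones that exceeds $2\|h\|+1$ can be reduced to that value without changing $V'$ or the predictions. When $\eta=0$, the same $V'$ and $h^\circ$ work for Losses (c) and (d). □

## 6 Necessity of Truncation

Theorem 1 leaves open whether a milder departure from convexity is enough, such as a hinge that grows logarithmically or one that is truncated far from the origin. We settle this for two classes.

Identify $U$ with $\mathbb R$ and the labels with $\pm1$, and let $V(t,y)=\phi(yt)$. Assume that $\phi$ is finite, continuous and nonincreasing, with $\phi(0)>0$ and $\phi(\infty)=0$. Assume also that, for some $\beta<1$,

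$$\phi(2t)\le\beta\phi(t)\quad\text{whenever }\phi(t)\text{ is small enough}.\tag{8}$$

This tail condition holds for losses that reach zero, and for those with power or exponential tails. Let $\nu=\eta/2>0$ be the probability of a wrong label. The conditional risk is

$$W(t)=(1-\nu)\phi(t)+\nu\phi(-t),\qquad W(\infty)=\nu\phi(-\infty).$$

We assume Fisher consistency in the form $\inf_{t\le0}W>\inf W$. Write $\phi_\tau$ for the envelope of $\phi$, $W_\tau$ for its conditional risk, and $m_\tau=\phi_\tau(0)>0$.

**Lemma 5.** *Suppose $W(\infty)>\inf W$, and put $L=\sqrt{(1+\tau)m_\tau}$. There is $c_1>0$ such that, for all $\tau>0$,*

$$W_\tau(t)\ge\inf W_\tau+c_1m_\tau\qquad\text{whenever }|t|\le c_1L\text{ or }|t|\ge L/c_1.$$

**Proof:** Let $z\ge0$ attain $m_\tau=\phi(z)+z^2/2\tau$. Using $\phi_\tau(t)\le\phi(z)+(z-t)^2/2\tau$ at $t=\pm(1-2\nu)z$ gives

$$\inf W_\tau\le m_\tau-(1-2\nu)^2z^2/2\tau.\tag{9}$$

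Suppose first that $\tau$ exceeds a large constant $\tau_2$, so that $m_\tau$ is small. Comparing $z$ with $2z$ and using (8) gives $(1-\beta)\phi(z)\le3z^2/2\tau$. Hence $z^2/\tau=\Omega(m_\tau)$, and (9) gives $\inf W_\tau\le(1-\Omega(1))m_\tau$.

The function $\sqrt{\phi_\tau}$ is $(2\tau)^{-1/2}$-Lipschitz, so $W_\tau(t)\ge(1-c_1)^2m_\tau$ for $|t|\le c_1L$. For $|t|\ge L/c_1$, monotonicity gives

$$W_\tau(t)\ge\nu\phi_\tau(-|t|)\ge\nu\min\{\phi(0),t^2/2\tau\}\ge2m_\tau,$$

provided $\tau_2$ is large and $c_1$ is small.

Now let $0\le\tau\le\tau_2$, with $\phi_0=\phi$. Here $m_\tau$ and $L$ lie between positive constants, and $\phi_\tau(t)$ is jointly continuous in $(\tau,t)$. We have $m_\tau>\inf W_\tau$ for every $\tau$. This follows from (9) if $z>0$, and from $m_\tau=\phi(0)>\inf W\ge\inf W_\tau$ otherwise. By compactness, the gap is uniform in $\tau$ and persists for small $|t|$. For large $|t|$, we have $W_\tau(t)\ge\nu\phi_{\tau_2}(-|t|)$, and the right side tends to $W(\infty)>\inf W\ge\inf W_\tau$. □

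We use the trigonometric Remez inequality (Borwein and Erdélyi, 1995, Section 5.1). If a real trigonometric polynomial of degree at most $D$ exceeds 1 in absolute value only on a subset of the circle of length at most $\ell\le\pi/2$, then its absolute value is everywhere at most $e^{4D\ell}$.

**Theorem 3.** *(i) If $W(\infty)=\inf W$, then for every $\varepsilon>0$, $O(\gamma^{-2})$ points suffice with the linear kernel.*

*(ii) If $W(\infty)>\inf W$, then for every $a>1$ there are $e>0$ and $n_0$ such that no kernel brings the error below $e$ when $n_0\le n\le\gamma^{-a}$.*

**Proof:** (i) In this case $\phi$ is bounded. It is therefore uniformly close to a Lipschitz function that is constant on each side of a bounded interval. This gives conditions (i) and (iii) of Lemma 4. Since $W(t)\le\inf W+\phi(t)$, a separating linear function scaled by $O(1/\gamma)$ gives condition (ii).

(ii) Let $C_3\ge1$ be a constant specified below, let $\varepsilon$ be small, and put $\Delta=n^{-1/(3a)}$. Use the following angles.

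- Angle $0$ has class $-1$ and probability $\varepsilon$.
- Angle $\Delta$ has class $+1$ and probability $2C_3\varepsilon$.
- The $D^2$ angles $(2l-1)\pi/D^2$ have class $+1$ and share the remaining probability, which is at least $1/2$, equally.

The test angles are $0$ and $\Delta$. A threshold on $\cos\theta$ separates the classes with a gap of order $\Delta^2$. For large $n$, the margin is thus at least $n^{-1/a}\ge\gamma$. As before, we may assume regularity, and that each pair of an angle and a label occurs with frequency within a factor $1\pm\varepsilon$ of its probability.

If $\sigma=0$ and both test points are classified correctly, then $f=O(1/n)$ at all training points. The average loss is then $\phi(0)-o(1)$. Some constant has average loss $\inf W+O(\varepsilon)<\phi(0)$, which contradicts optimality.

Let $\sigma>0$. Write $\mathcal R(F)$ for the expectation of $W_\tau(y^*F(\theta))$ over the angles. Since $W_\tau(-u)\le W_\tau(u)/\nu$, a constant $u$ has $\mathcal R(u)\le(1+\varepsilon/\nu)W_\tau(u)$. Optimizing over $z_i$ and $u$ in (3) gives

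$$(1-\varepsilon)\mathcal R(F)\le J\le(1+1/n)(1+\varepsilon)(1+\varepsilon/\nu)\inf W_\tau.$$

As $\inf W_\tau\le m_\tau$, we obtain $\bar\xi\le2L$ and $\mathcal R(F)\le\inf W_\tau+O(\varepsilon)m_\tau$. The implied constant depends only on $\nu$.

By Lemma 5, the angles with $|F|\notin(c_1L,L/c_1)$ have total probability at most $C_3\varepsilon$, for a constant $C_3$ that depends only on $\nu$ and $c_1$. This fixes $C_3$. In particular $|F(\Delta)|>c_1L$, and $|F|\ge L/c_1$ on at most a fraction $2C_3\varepsilon$ of the equally spaced angles.

The set $\{|F|>L/c_1\}$ consists of at most $2D$ arcs. Its length is therefore at most $2\pi(2C_3\varepsilon+2/D)$. For small $\varepsilon$ and large $n$, the Remez inequality gives $\max|F|\le n^{1/(6a)}L$. By Bernstein's inequality,

$$|F(\Delta)-F(0)|\le D\Delta\max|F|=o(L).$$

By Lemma 2(ii), $f$ has the same strict sign at the two test points, so one of them is misclassified. Now (4) gives the claim with $e=\varepsilon/2$. □

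By Theorem 3, some kernel gives a sample size of the form $O_\varepsilon(\gamma^{-a})$, with $a$ independent of the target error $\varepsilon$, exactly when the conditional risk is smallest at infinite margin. In that case the linear kernel already achieves $a=2$. Every unbounded loss has $W(\infty)=\infty$ and fails this test, however slowly it grows.

**Remark:** For the truncated hinge loss $T_s$, we have $W(\infty)=\nu(1-s)$ and $\inf W=\nu\min\{2,1-s\}$. So $T_s$ passes the test if and only if $-1\le s\le0$, although it is Fisher consistent for every $s\le0$. At $k=2$, Liu's range $[-1/(k-1),0]$ is thus the exact range of polynomial sample complexity.

## 7 Discussion

Bounded constraints and truncation both give the Bayes rule in the limit, but they treat confident predictions differently. Loss (e) forbids large scores. Under label noise, a convex loss that is bounded below penalizes them. In both cases the fitted function must stay bounded away from the decision boundary. On the distributions above, such a function cannot change appreciably over distances much smaller than $1/\log n$, whatever the kernel. A suitably truncated loss allows large scores at no extra cost, so a linear function is enough.

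The results have three limitations. First, they concern the machine (1), with its unpenalized intercept and argmax rule. They do not cover machines without an intercept or a second stage that recalibrates the scores. Nor do they cover losses corrected for a known noise rate, which are typically unbounded below (Bylander, 1994).

Second, the hard problems are high dimensional. The dimension is polynomial in $n$ for dot product kernels, and it comes from Ramsey's theorem for general kernels. It would be useful to know the smallest dimension in which Theorem 1 holds.

Third, the guarantees for truncated losses are statistical. The proof needs a point whose objective value is no larger than that of the scaled Bayes rule, and a difference of convex algorithm is not guaranteed to find one. Theorem 1 shows that this difficulty cannot be avoided by returning to a convex loss and searching for a better kernel.
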